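# Trading size for accuracy in bi-linear semidefinite relaxations of bi-quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Ling and Qi showed that an approximate solution of the bi-linear semidefinite programming (SDP) relaxation of a real bi-quadratic minimization problem, with $m_1+n_1$ positive semidefinite constraints, can be rounded at a loss of $10^8m_1^2n_1^2$. We show that improving the order of this loss is NP-hard, even given an optimal solution of that relaxation. We then construct stronger bi-linear SDP relaxations, which keep the objective and whose feasible sets depend only on the constraints. With size $e^{O(K\ln^2K)}$ times a polynomial, the rounding loss is $O((m_1n_1/K^2)^2)$ in the real case and $O(m_1n_1/K^2)$ in the complex case. This holds for $1\le K\le\min\{m_1,n_1\}^{1/6}$, and up to $K=\min\{m_1,n_1\}$ for rank-one constraints. At polynomial size, the real bound improves by a factor $(\ln m_1\ln n_1)^{2-o(1)}$. When $m_1=n_1$ and $K$ is a fixed positive power of $m_1$, the randomized exponential time hypothesis rules out this accuracy in time $2^{o(K)}$, even for objectives whose relaxations split into ordinary SDPs.

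**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Lift-and-project · Plank problem · Hardness of approximation

**Mathematics Subject Classification** 90C22 · 90C26 · 90C59 · 68Q17

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ accordingly. We study the problem

$$
\begin{aligned}
f_{\min}:=\min\ & f(x,y):=g(xx^*,yy^*)\\
\text{s.t. }& x^*A_px\ge1,\quad p=1,\dots,m_1,\\
& y^*B_qy\ge1,\quad q=1,\dots,n_1,
\end{aligned}\tag{1}
$$

over $x\in\mathbb F^m$ and $y\in\mathbb F^n$. The matrices $A_p,B_q$ are nonzero and positive semidefinite, and $g(X,Y)=(\mathcal BX)\bullet Y$ is the real bi-linear form on Hermitian matrices given by a fourth-order tensor $\mathcal B$. We assume that the minimum is attained.

With one constraint on each block, (1) contains the minimization of a nonnegative bi-quadratic form over unit spheres [14]. When $\mathcal B$ is a Kronecker product of positive semidefinite matrices, it splits into two quadratic problems. These include multicast beamforming [16] and the furthest hyperplane problem [13].

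The standard relaxation of (1) is the bi-linear SDP

$$
\min\{g(X,Y):\ A_p\bullet X\ge1,\ B_q\bullet Y\ge1\text{ for all }p,q,\ \ X,Y\succeq0\}.\tag{2}
$$

Zhang, Ling and Qi [20, Theorem 1] proved that, for $\mathbb F=\mathbb R$, an $r$-bound approximation solution of (2) yields a feasible pair with

$$
\frac{r}{10^8m_1^2n_1^2}\,f(\bar x,\bar y)\le f_{\min}
$$

with probability at least $1/2500$. Their complex bound has $1600m_1n_1$ in the denominator. The analysis builds on the quadratic results of Luo et al. [16] and He et al. [10]. Related bi-quadratic models and conditions for tightness are studied in [15,19].

Applying [16] to each block in turn improves the constants. The examples in [16] show, however, that the gap of (2) has order $(m_1n_1)^{2/\beta}$. Karnin et al. [13, Appendix B] met the same obstruction for one block and left open whether additional valid constraints can strengthen the relaxation.

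For two blocks there is a further obstruction. We prove that, unless P = NP, no polynomial-time post-processing of an optimal solution of (2) improves the real order $m_1^2n_1^2$, even when the result is compared with $f_{\min}$ itself (Theorem 2). In particular, better algorithms for the quadratic subproblems do not suffice. We therefore strengthen the relaxation. The cost matrix seen by $x$ depends on the unknown $y$, so the strengthening has to work for all cost matrices at once.

Our main result, Theorem 1, provides such relaxations. For parameters $K_1,K_2$, they have size $e^{O(K_1\ln^2K_1+K_2\ln^2K_2)}$ times a polynomial, and rounding loss

$$
O\Big(\Big(\frac{m_1n_1}{K_1K_2}\Big)^{2/\beta}\Big).
$$

One may take $K_1\le m_1^{1/6}$ and $K_2\le n_1^{1/6}$ in general, and $K_1\le m_1$ and $K_2\le n_1$ for rank-one constraints. The choice $K_1=K_2=1$ recovers the order in [20]. Polynomial size already gives a smaller order, and subexponential size gives a smaller exponent. Theorem 3 shows that this trade-off is nearly optimal under the randomized exponential time hypothesis. As in [20], the rounding theorem takes an approximate solution of the bi-linear SDP as input. It does not solve that nonconvex problem.

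Section 2 constructs and analyzes the relaxations. Section 3 proves the two lower bounds, and Section 4 discusses extensions.

**Notation** We write $A\bullet X=\operatorname{tr}(AX)$ and $\|h\|_S^2=h^*Sh$. The operator and Frobenius norms are $\|T\|$ and $\|T\|_F$. The law $\mathcal N(\mu,\Sigma)$ is real or circular complex normal, and $\gamma\sim\mathcal N(0,I)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Algorithms in Section 2 use real arithmetic, matrix factorizations and normal samples. The reductions in Section 3 use rational data.

## 2 Strengthened bi-linear SDP relaxation bounds

**Definition 1** Let $0<r\le1$. For a minimization problem with optimal value $v_{\min}\ge0$, a feasible point of value $v$ is an *$r$-bound approximation solution* if $rv\le v_{\min}$.

**Definition 2** A number $K$ is *admissible* for $A_1,\dots,A_M$ if $1\le K\le M^{1/6}$, or if $1\le K\le M$ and all $A_p$ have rank one.

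### 2.1 Probability estimates

Call a random vector $z$ *$L$-diffuse* if

$$
\operatorname{Prob}\{|e_j^*z-b_j|\le r_j\text{ for all }j\}\le\prod_j(Lr_j)^\beta
$$

for every orthonormal system $(e_j)$ and all $b_j\in\mathbb F$, $r_j>0$. The vector $\gamma$ is $1$-diffuse.

**Lemma 1** (a) *Let $z$ be $L$-diffuse, and let $T\ne0$ satisfy $\|T\|_F^2\ge s\|T\|^2$ with $s\ge1$. For every vector $u$ and $t>0$,*

$$
\operatorname{Prob}\{\|u+Tz\|\le t\}\le e\Big(1+\frac{\|T\|_F^2}{2sL^2t^2}\Big)^{-\beta s/2}.
$$

(b) *Let $u$ be a normal vector with $E\|u\|^2=a\ge1$ and $E\|u-Eu\|^2=v$. For $0<t\le1/2$,*

$$
\operatorname{Prob}\{\|u\|\le t\}\lesssim t^\beta\min\{v,a^{-1/2}\}.
$$

*Proof* (a) If $\sigma_j$ are the nonzero singular values of $T$, then $\|u+Tz\|^2\ge\sum_j\sigma_j^2|e_j^*z-b_j|^2$ for suitable $e_j,b_j$. Let $\chi_j$ be independent standard exponential variables, and put $a_j=\sigma_j^2/(Lt)^2$. Write $e^{-x}=\operatorname{Prob}\{x\le\chi_j\}$ and use diffuseness on the indices with $\chi_j<a_j$. With Jensen's inequality, this gives

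$$
Ee^{-\|u+Tz\|^2/t^2}\le\prod_jE\min\{1,\chi_j/a_j\}^{\beta/2}
\le\prod_j\Big(\frac{1-e^{-a_j}}{a_j}\Big)^{\beta/2}\le\prod_j(1+a_j/2)^{-\beta/2}.
$$

Each $a_j$ is at most $\sum_ia_i/s$. Concavity of the logarithm therefore gives $\prod_j(1+a_j/2)\ge(1+\sum_ja_j/(2s))^s$. Now apply Markov's inequality.

(b) If $v\ge a/2$, part (a) with $s=1$ gives the bound $O(t^\beta a^{-1/2})$, and $a^{-1/2}\le2v$. Otherwise $\|Eu\|^2>a/2$. The component of $u$ along $Eu$ has some variance $\sigma^2\le v$, and we may assume $\sigma>0$. On the ball of radius $1/2$ about zero, its density is

$$
\lesssim\sigma^{-\beta}e^{-a/(50\sigma^2)}\lesssim\sigma^2a^{-1-\beta/2}\le\min\{v,a^{-1/2}\}.\qquad\square
$$

The next lemma moves a normal vector away from many hyperplanes at a small cost in entropy. Its variational argument descends from Bang [5]. The logarithmic penalty is suggested by the complex plank theorem [4,17], and a volume-preserving form of Bang's construction appears in [2].

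Put $\varphi(v)=0$ for $|v|>1$. For $|v|\le1$, put

$$
\varphi(v)=(1-|v|)^2\quad(\mathbb F=\mathbb R),\qquad
\varphi(v)=|v|^2-1-2\ln|v|\quad(\mathbb F=\mathbb C).
$$

From now on, $\lambda$ is uniform on $[1,2]$ and independent of $\gamma$.

**Lemma 2** *Consider finitely many functions $v_i(z)=v_i(0)+\alpha_i^*z$ with $\alpha_i\ne0$, and weights $\omega_i>0$ with $\sum_i\omega_i\alpha_i\alpha_i^*\preceq I$. Put $s_i=\omega_i\|\alpha_i\|^2$ and $V(z)=\sum_i\omega_i\varphi(v_i(z))$. Suppose that $\sum_is_i\le W$ and $EV(t\gamma)\le W$ for all $t\in[1,2]$. Then there is a random vector $z$, a function of $\lambda\gamma$, such that*

(a) *$|v_i(z)|^\beta\ge s_i/9$ for all $i$;*

(b) *$E\|z-\lambda\gamma\|^2\le W$;*

(c) *$z$ is $32$-diffuse;*

(d) *every Borel set $F$ with $\operatorname{Prob}\{z\in F\}\ge1/2$ satisfies $\operatorname{Prob}\{\lambda\gamma\in F\}\ge e^{-8W}/4$.*

*Proof* Let $z(q)$ be a measurably chosen minimizer of $\|z-q\|^2+V(z)$, and let $\mathcal E(q)$ be the minimum value. Take $z=z(\lambda\gamma)$. Since $\|z(q)-q\|^2\le\mathcal E(q)\le V(q)$, (b) holds.

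Let $\vartheta$ be uniform on the scalars of modulus one in $\mathbb F$. The function $|v|^2-\varphi(v)$ is convex in the real case and subharmonic in the complex case. Hence

$$
E\varphi(v+\vartheta\tau)\le\varphi(v)+|\tau|^2.\tag{3}
$$

If $|v|<\tau\le1-|v|$, direct computation shows that the slack in (3) is $2(\tau-|v|)$ or $2\ln(\tau/|v|)$, respectively. Let $\delta(h)\ge0$ be the increase of the minimized function from $z(q)$ to $z(q)+h$. By (3),

$$
E\delta(\vartheta h)\le2\|h\|^2,\tag{4}
$$

and we may subtract from the right side $\omega_i$ times the slack of the $i$th term.

(a) Take $h=\tau\alpha_i/\|\alpha_i\|^2$. Since $\delta\ge0$, the $i$th slack is at most $2\tau^2/s_i$. Note that $s_i\le1$, and suppose $|v_i(z)|^\beta<s_i/9$. In the real case, $\tau=s_i/2$ gives $7s_i/9\le s_i/2$. In the complex case, $\tau=2\sqrt{s_i}/3$ gives $2\ln2\le8/9$. Both are false.

(c) The vector $z(q+k)-z(q)$ minimizes $\delta(h)-2\operatorname{Re}k^*h$. Average this function over $h=\vartheta k/8$ with the probability weight $1+\operatorname{Re}\vartheta$. By (4) and $\delta\ge0$, the average is at most $\|k\|^2/16-\|k\|^2/8$. Consequently

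$$
\operatorname{Re}k^*(z(q+k)-z(q))\ge\|k\|^2/32.
$$

Fix a subspace and the component of $q$ orthogonal to it. The map from the remaining component of $q$ to the corresponding component of $z(q)$ then has a $32$-Lipschitz inverse. Taking preimages multiplies volume by at most $32$ per real dimension. Since $\lambda\ge1$, bounding the normal density by its maximum proves (c).

(d) The function $\|q\|^2-\mathcal E(q)$ is convex. For almost every $q$, the minimizer is therefore unique and $\nabla\mathcal E(q)=2(q-z(q))$.

By (a), $q=\Psi(z(q))$, where $\Psi(z)=z+\nabla V(z)/2$ is locally Lipschitz off the zero sets of the $v_i$. The null sets $\{|v_i|=1\}$ have null images under $\Psi$ and can be ignored. At every other minimizer, the real Jacobian matrix of $\Psi$ is positive semidefinite. Its determinant is at most

$$
\exp(\tfrac12\operatorname{tr}\nabla^2V)\le\exp\Big(\beta\sum_is_i\Big)\le e^{2W}.
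$$

By change of variables, the log-likelihood ratio of $z$ to $q=\lambda\gamma$, given $\lambda$, is at most

$$
2W+\frac{\beta}{2\lambda^2}\big(\|z\|^2-\|q\|^2\big)
=2W+\frac{\beta}{2\lambda^2}\big(\|z-q\|^2-\operatorname{Re}q^*\nabla\mathcal E(q)\big).
$$

These terms are integrable by (b). Put $\psi(t)=E\mathcal E(t\gamma)\in[0,W]$. Integration by parts gives

$$
-E\big[\lambda^{-2}\operatorname{Re}q^*\nabla\mathcal E(q)\big]=-\int_1^2\frac{\psi'(t)}t\,dt\le\psi(1)\le W.
$$

The relative entropy of $(\lambda,z)$ with respect to $(\lambda,\lambda\gamma)$ is thus at most $4W$. By the data processing inequality,

$$
\operatorname{Prob}\{z\in F\}\,\ln\frac1{\operatorname{Prob}\{\lambda\gamma\in F\}}\le4W+\ln2,
$$

which proves (d). □

We also need the standard passage from extractors to samplers [21].

**Lemma 3** *Let $\Omega$ be a finite set, $N\ge2$ and $0<\varepsilon<1/2$. In time polynomial in $|\Omega|$, $N$ and $1/\varepsilon$, one can list multisets of elements of $\Omega$, called pools, with the following properties. Each pool has size $(\ln(N|\Omega|)/\varepsilon)^{O(1)}$. For any $N$ functions $\phi:\Omega\to[0,1]$, some pool $P$ satisfies*

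$$
\operatorname{avg}_\Omega\phi\le2\operatorname{avg}_P\phi+2\varepsilon
$$

*for all of them.*

*Proof* Map $\{0,1\}^b$ onto $\Omega$ with fibres of size at most two, and put $a=2b+\lceil\log_2N\rceil$. Guruswami, Umans and Vadhan [9] give an explicit map $\operatorname{Ext}:\{0,1\}^a\times\{0,1\}^t\to\{0,1\}^b$ with $t=O(\ln(a/\varepsilon))$. Its output is $\varepsilon$-close to uniform in total variation whenever the first input has min-entropy at least $2b$ and the second is independent and uniform.

Each first input defines a pool. For a given $\phi$, fewer than $2^{2b}$ pools underestimate its mean on $\{0,1\}^b$ by more than $\varepsilon$. Otherwise the uniform law on those inputs would contradict the extractor property. A union bound finishes the proof. □

### 2.2 The relaxation

Consider one block, with nonzero positive semidefinite matrices $A_1,\dots,A_M$ of order $d$ and an admissible $K$. We define a convex set $\mathcal R(A,K)$.

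If $M$ is below a sufficiently large absolute constant, let $\mathcal R(A,K)$ be the standard set $\{X\succeq0:A_p\bullet X\ge1\text{ for all }p\}$. Otherwise we may assume

$$
\sqrt{\ln M}\le K\le M/16.\tag{5}
$$

Indeed, raising $K$ to the lower limit costs only a polynomial factor in size, and lowering it to the upper limit costs a constant factor in accuracy. In particular, $K$ is large. Put

$$
\varepsilon=K^{-4},\qquad D=\lceil c_0K\ln K\rceil,\qquad N=\lceil e^{c_0K\ln^2K}\rceil,
$$

where $c_0$ is a large absolute constant.

Take a four-wise independent family of $d^{O(1)}$ uniform sign vectors $\sigma\in\{\pm1\}^d$ [1]. Let $\Omega$ consist of all pairs $(p,\sigma)$. We denote such a pair by its vector $h=A_p^{1/2}\sigma$, and take the pools of Lemma 3. Let $\mathcal Z$ be an $\varepsilon$-net of $\{\zeta\in\mathbb F:|\zeta|\le\varepsilon^{-4}\}$ with $K^{O(1)}$ points.

We use nested disjunctions in the sense of Balas [3]. A *node* $\theta$ consists of a pool $P$ and a sequence of at most $D$ pairs $(h,\zeta)\in P\times(\mathcal Z\cup\{\infty\})$. The length of the sequence is its depth, and nodes of depth zero are *roots*.

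Each node has a matrix variable $Z_\theta\succeq0$ of order $d+1$. Substituting $Z_\theta$ for $\binom1x\binom1x^*$ defines a linear functional $L_\theta$ on expressions in $1$, $x$, $x^*$ and $xx^*$. The set $\mathcal R(A,K)$ consists of those $X$ for which the following system is feasible:

$$
\begin{aligned}
&L_\theta(1)=1,\quad L_\theta(xx^*)=X&&\text{at every root},\\
&L_\theta(x^*A_px-1)\ge0&&\text{for all }\theta,p,\\
&Z_\theta=\textstyle\sum_{\zeta\in\mathcal Z\cup\{\infty\}}Z_{\theta,h,\zeta},\\
&L_{\theta,h,\zeta}(\varepsilon^2-|h^*x-\zeta|^2)\ge0&&\text{for }\zeta\in\mathcal Z,\\
&L_{\theta,h,\infty}(|h^*x|^2-\varepsilon^{-8})\ge0.
\end{aligned}\tag{6}
$$

The last three lines are imposed for all $\theta$ of depth less than $D$ and all $h$ in the pool of $\theta$.

This set lies in the standard one. It also contains $xx^*$ for every feasible $x$. To see this, assign to each $h$ a point of $\mathcal Z$ within $\varepsilon$ of $h^*x$, or $\infty$ if there is none. Set $Z_\theta=\binom1x\binom1x^*$ at nodes agreeing with this assignment, and $Z_\theta=0$ elsewhere.

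The system has size

$$
(NMd)^{O(1)}(K\ln(Md))^{O(D)}=e^{O(K\ln^2K)}(Md)^{O(1)}.\tag{7}
$$

For the equality, distinguish $\ln(Md)\le K^4$ from $\ln(Md)>K^4$. The system can be written down within the same time bound.

Our relaxation of (1) is the bi-linear SDP

$$
\min\{g(X,Y):\ X\in\mathcal R(A,K_1),\ Y\in\mathcal R(B,K_2)\}.\tag{8}
$$

A solution of (8) is understood to include the auxiliary variables in (6).

### 2.3 The approximation bound

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $K_1$ and $K_2$ be admissible for $(A_p)$ and $(B_q)$. The feasible set of (8) can be constructed deterministically, without reference to $\mathcal B$, in time*

$$
e^{O(K_1\ln^2K_1+K_2\ln^2K_2)}(mnm_1n_1)^{O(1)}.
$$

*Given an $r$-bound approximation solution of (8), a randomized algorithm with the same time bound finds a feasible pair $(\bar x,\bar y)$ for (1) which, with probability at least $1/2$, satisfies*

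$$
c\,r\Big(\frac{K_1K_2}{m_1n_1}\Big)^{2/\beta}f(\bar x,\bar y)\le f_{\min}\le f(\bar x,\bar y).
$$

Taking $K=\ln M/(\ln\ln M)^2$ in each block gives the following case.

**Corollary 1** *For large $m_1,n_1$, there is a relaxation (8) of polynomial size with randomized polynomial-time rounding and loss*

$$
O\Big(\Big(\frac{m_1n_1(\ln\ln m_1)^2(\ln\ln n_1)^2}{\ln m_1\,\ln n_1}\Big)^{2/\beta}\Big).
$$

Theorem 1 follows from a statement about one block.

**Proposition 1** *Given $X\in\mathcal R(A,K)$ with its auxiliary variables, and any $C\succeq0$, one can find in randomized time (7) a vector $x$ with $x^*A_px\ge1$ for all $p$ such that, with probability at least $3/4$,*

$$
x^*Cx\lesssim(M/K)^{2/\beta}\,C\bullet X.
$$

For bounded $M$, this follows by sampling from $\mathcal N(0,X)$ and using Lemma 1(a), a union bound and Markov's inequality. We therefore assume (5).

At a node with $t_\theta:=L_\theta(1)>0$, put

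$$
\mu_\theta=L_\theta(x)/t_\theta,\qquad X_\theta=L_\theta(xx^*)/t_\theta,\qquad\Sigma_\theta=X_\theta-\mu_\theta\mu_\theta^*\succeq0.
$$

Then $A_p\bullet X_\theta\ge1$ for all $p$.

**Rounding algorithm.** At each node with $t_\theta>0$, draw $e^{O(K\ln K)}$ independent vectors $\xi+\lambda\eta$, where $\xi\sim\mathcal N(\mu_\theta,\Sigma_\theta)$, $\eta\sim\mathcal N(0,X)$ and $\lambda$ are independent. Scale each vector so that its smallest constraint value is one. Return a vector of least cost.

For the analysis, note that $L_\theta(xx^*)\preceq X$ at every node. We may thus restrict to the range of $X$ and change coordinates so that $X=I$. In these coordinates $A_p=R_pR_p^*$ and $h=R_p\sigma$ for some matrices $R_p$. If now $C=0$, all samples have cost zero. Otherwise we normalize $\operatorname{tr}C=1$. Put

$$
w=K/M,\qquad\omega(\ell)=w\min\{\varepsilon^{-1},\ell^{-1},\ell^{-3/2}\}.
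$$

We first choose a metric adapted to the constraints. It is a regularized and truncated form of Forster's radial isotropic position [7], and the algorithm does not need to compute it.

**Lemma 4** *There is a Hermitian matrix $H$, each of whose eigenvalues equals $1$ or is at least $2$, such that, with $\ell_p=A_p\bullet H^{-1}$,*

$$
KC+\sum_p\omega(\ell_p)A_p\preceq2H,\qquad\ln\det H\lesssim K\ln K.\tag{9}
$$

*Proof* Let $F(\ell)=\int_0^\ell\omega$, so that $0\le F\le w(3+4\ln K)$. The function

$$
\operatorname{tr}S-\ln\det S+KC\bullet S+\sum_pF(A_p\bullet S)
$$

attains its minimum over $S\succ0$. At a minimizer,

$$
H_0:=S^{-1}=I+KC+\sum_p\omega(A_p\bullet S)A_p.
$$

Comparison with $S=I$ shows that the eigenvalues $a\ge1$ of $H_0$ satisfy

$$
\sum_a(a^{-1}-1+\ln a)\le4K(1+\ln K).
$$

Each term is nonnegative, and is at least $(\ln a)/4$ when $a\ge2$. Obtain $H$ from $H_0$ by replacing the eigenvalues below $2$ by $1$. Then $H\preceq H_0\preceq2H$. Since $\omega$ is nonincreasing, (9) follows. □

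Let $\Pi$ be the orthogonal projector onto the range $U$ of $H-I$, and let $\Pi^\perp=I-\Pi$. Then $\dim U\lesssim K\ln K$ and $\Pi^\perp\preceq H^{-1}$.

By Lemma 1(b), the quantity

$$
\pi_p(\theta)=\min\{A_p\bullet\Sigma_\theta,\ (A_p\bullet X_\theta)^{-1/2}\}
$$

controls the probability that $\xi^*A_p\xi$ is close to zero. We make it small by conditioning, an idea used for SDP hierarchies in [6,8].

**Lemma 5** *There is a probability distribution on the nodes with $t_\theta>0$ such that*

$$
EX_\theta\preceq2I,\qquad\sum_p\frac{E\pi_p(\theta)}{\ell_p+\varepsilon}\lesssim M.\tag{10}
$$

*Proof* *Choice of a pool.* Let $\mathcal Y$ be a maximal subset of $\{y\in U:\|y\|\le1/\varepsilon\}$ that is $1$-separated in $\|\cdot\|_H$. Comparing volumes gives

$$
|\mathcal Y|\le\big((1+2/\varepsilon)^{\dim U}\sqrt{\det H}\big)^\beta,
$$

so $|\mathcal Y|^2\le N$ when $c_0$ is large.

For $h=R_p\sigma$, put $\nu(h)=1/(\ell_p+\varepsilon)$ if $\|h\|_{H^{-1}}^2\le16\ell_p$, and $\nu(h)=0$ otherwise. Define

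$$
\tau_h(y,y')=\min\{|h^*(y-y')|,\ 1,\ (\varepsilon^{-2}-|h^*y|)_+\}.
$$

Lemma 3, applied to the functions $h\mapsto\varepsilon\nu(h)\tau_h(y,y')^2$, gives a pool $P$ with

$$
\operatorname{avg}_\Omega\nu(h)\tau_h(y,y')^2\le2\operatorname{avg}_P\nu(h)\tau_h(y,y')^2+2
\qquad(y,y'\in\mathcal Y).\tag{11}
$$

*A random walk.* Start at the root of $P$. Call $h\in P$ a *pivot* at $\theta$ if

$$
\|h\|_{X_\theta}\le\varepsilon^{-3}\quad\text{and}\quad\|h\|_{\Sigma_\theta}>3b_\theta(h),
$$

where

$$
b_\theta(h)=\varepsilon+\|\Pi^\perp h\|_{\Sigma_\theta}+\|h\|_{H^{-1}}.
$$

If there is no pivot, stop with success. Otherwise choose a pivot $h$ and move to $(\theta,h,\zeta)$ with probability $t_{\theta,h,\zeta}/t_\theta$. Stop with failure if $\zeta=\infty$ or if depth $D$ is reached. By (6), each step selects $\infty$ with probability at most $\varepsilon^2$.

Put $G=H^{1/2}\Pi$ and $\Phi(\Sigma)=\ln\det(I+G\Sigma G)$. This function is concave and nonnegative, with $\Phi(0)=0$. At the root it is at most $2\ln\det H$.

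Consider one step. Let $\Sigma'$ be the expected covariance at the next node, counting the outcome $\infty$ as zero. Applying the third line of (6) to the functions $|a^*(x-\mu_\theta)|^2$ gives $\Sigma'\preceq\Sigma_\theta$. The fourth line gives $\|h\|_{\Sigma'}\le\varepsilon$. For $q=H^{-1/2}h$ we have $Gq=\Pi h$, and hence

$$
q^*(I+G\Sigma'G)q\le b_\theta(h)^2,\qquad q^*(I+G\Sigma_\theta G)q\ge4b_\theta(h)^2.
$$

Together with $\Sigma'\preceq\Sigma_\theta$, these inequalities imply $\Phi(\Sigma')\le\Phi(\Sigma_\theta)-\ln4$. By concavity, the expected number of steps is at most $2\ln\det H$.

For large $c_0$, the failure probability is therefore at most $1/4+D\varepsilon^2\le1/2$. Along the walk, $X_\theta$ is a supermartingale in the semidefinite order. Let $\theta$ be the final node conditioned on success. Then $EX_\theta\preceq2I$.

*From the pool to all constraints.* Given $\theta$, draw $\xi,\xi'$ independently from $\mathcal N(\mu_\theta,\Sigma_\theta)$. Let $h\in P$. If $\|h\|_{X_\theta}>\varepsilon^{-3}$, then Lemma 1(b), applied to $\varepsilon^2h^*\xi/2$, shows that $\tau_h(\xi,\xi')\ne0$ has conditional probability $O(\varepsilon)$. Otherwise $\|h\|_{\Sigma_\theta}\le3b_\theta(h)$, because $h$ is not a pivot. Since $Eb_\theta(h)^2\lesssim\varepsilon^2+\|h\|_{H^{-1}}^2$, we obtain

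$$
\nu(h)E\tau_h(\xi,\xi')^2\lesssim1\qquad(h\in P).\tag{12}
$$

Let $y,y'\in\mathcal Y$ be nearest to $\Pi\xi,\Pi\xi'$ in $\|\cdot\|_H$. Except with probability $2\varepsilon^2\dim U\le\varepsilon$, we have $\|\Pi\xi\|\le1/\varepsilon$, and then

$$
|h^*(\xi-y)|\le|h^*\Pi^\perp\xi|+\|h\|_{H^{-1}}.
$$

The same holds for $\xi'$. The function $\tau_h$ is bounded by one and is $1$-Lipschitz in each of $h^*y$ and $h^*y'$. Thus

$$
\nu(h)E|\tau_h(\xi,\xi')-\tau_h(y,y')|^2\lesssim1\qquad(h\in\Omega).\tag{13}
$$

Combining (11)–(13) yields

$$
\operatorname{avg}_\Omega\nu(h)E\tau_h(\xi,\xi')^2\lesssim1.\tag{14}
$$

Finally, fix $\theta$ and $p$. If $A_p\bullet X_\theta>\varepsilon^{-2}$, then $\pi_p(\theta)\le\varepsilon$. Such terms contribute at most $M$ to (10).

Otherwise put $v=A_p\bullet\Sigma_\theta$. As $\sigma$ varies, $\|h\|_{\Sigma_\theta}^2$ has mean $v$ and, by four-wise independence, second moment at most $3v^2$. By the Paley–Zygmund and Markov inequalities, a fraction at least $3/16-2/16$ of the sign vectors satisfy

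$$
\|h\|_{\Sigma_\theta}^2\ge v/4,\qquad\|h\|_{X_\theta}\le4/\varepsilon,\qquad\|h\|_{H^{-1}}^2\le16\ell_p.
$$

For each of these, with conditional probability at least $1/4$, both $|h^*(\xi-\xi')|\ge\sqrt v/2$ and $|h^*\xi|\le\varepsilon^{-2}-1$. Hence $E[\tau_h(\xi,\xi')^2\mid\theta]\gtrsim\min\{v,1\}\ge\pi_p(\theta)$. Now (14) proves (10). □

*Proof of Proposition 1* Draw $\theta$ as in Lemma 5, and then $\xi\sim\mathcal N(\mu_\theta,\Sigma_\theta)$. Put

$$
u_p=R_p^*\xi,\qquad T_p=R_p^*H^{-1/2},\qquad\rho=w^{1/\beta}\le1/4.
$$

Then $\|T_p\|_F^2=\ell_p$. We construct a vector $x=\xi+H^{-1/2}z$, for which $\|x\|_{A_p}=\|u_p+T_pz\|$. Divide the constraints into three classes:

- class I: $\ell_p\ge\varepsilon$ and $\|T_p\|^2\ge\ell_p/24$;
- class II: $\ell_p\ge\varepsilon$ and $\|T_p\|^2<\ell_p/24$;
- class III: $\ell_p<\varepsilon$.

*Class I.* Choose a unit vector $e_p$ with $|e_p^*u_p|\ge\|u_p\|/2$ and $\|T_p^*e_p\|\ge\|T_p\|/2$. One can bisect the direction of $u_p$ and a top left singular vector of $T_p$, after aligning their phases. If $u_p=0$, the singular vector itself will do. Set

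$$
r_p=\max\{1,\sqrt{\ell_p}\},\qquad v_p(z)=\frac{4e_p^*(u_p+T_pz)}{r_p},\qquad\omega_p=\frac{r_p^2\,\omega(\ell_p)}{32}.
$$

In the notation of Lemma 2, (9) gives

$$
\sum_p\omega_p\alpha_p\alpha_p^*\preceq\tfrac12\sum_p\omega(\ell_p)T_p^*T_p\preceq I,\qquad s_p\asymp w/r_p.
$$

We next bound the penalty, for $t\in[1,2]$. If $\ell_p>1$, then $\|\alpha_p\|\asymp1$. As $\varphi$ is integrable over $\mathbb F$, we get $\omega_pE_\gamma\varphi(v_p(t\gamma))\lesssim w$. If $\ell_p\le1$, then (3) gives

$$
\omega_pE_\gamma\varphi(v_p(t\gamma))\le\frac w{\ell_p}\varphi(2\|u_p\|)+4s_p.
$$

By Lemma 1(b),

$$
E[\varphi(2\|u_p\|)\mid\theta]=\int_0^1|\varphi'(a)|\operatorname{Prob}\{2\|u_p\|\le a\mid\theta\}\,da\lesssim\pi_p(\theta).
$$

Thus, conditionally on $(\theta,\xi)$, Lemma 2 applies with a number $W=W(\xi)$ which by (10) satisfies $EW\lesssim wM=K$. Let $z$ be the resulting vector. Lemma 2(a) gives $\|x\|_{A_p}^\beta\gtrsim r_p^\beta w/r_p\ge\rho^\beta$ throughout class I.

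*The cost.* For a large absolute constant $c_1$, the following event $\mathcal G$ has probability at least $0.9$:

$$
\begin{gathered}
W\le c_1K,\qquad\|z-\lambda\gamma\|^2\le c_1K,\qquad\|\xi\|_C+\|H^{-1/2}\gamma\|_C\le c_1,\\
\|T_p\gamma\|\le c_1K\sqrt{\ell_p}\quad\text{for all }p.
\end{gathered}
$$

The first line uses Markov's inequality. The second uses Gaussian concentration and $K^2\ge\ln M$. Since $KC\preceq2H$, we have $\|x\|_C\lesssim1$ on $\mathcal G$.

*Class II.* This class is empty for rank-one constraints. Otherwise $K\le M^{1/6}$. Lemma 2(c) and Lemma 1(a) with $s=24$ give

$$
\operatorname{Prob}\{\|x\|_{A_p}\le\rho\}\lesssim(\rho^2/\varepsilon)^{12}\le(K^5/M)^{12}\le M^{-2}.
$$

The sum over class II is $O(1/M)$.

*Class III.* On $\mathcal G$, the inequality $\|x\|_{A_p}\le\rho$ forces

$$
\|u_p\|\le\rho+3c_1K\sqrt{\ell_p}\le1/2.
$$

By Lemma 1(b), this condition on $\xi$ has probability $\lesssim(\rho+K\sqrt{\ell_p})^\beta E\pi_p$. Given $(\theta,\xi)$, Lemmas 2(c) and 1(a) bound the probability of $\|x\|_{A_p}\le\rho$ by $O(\min\{1,\rho/\sqrt{\ell_p}\}^\beta)$. The product of these bounds is $O(K^2wE\pi_p)$. By (10), the sum over class III is $O(K^2w\varepsilon M)=O(1/K)$.

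*Return to the algorithm.* For a suitable absolute constant $c_2$, put

$$
\mathcal F=\{x:\ \|x\|_C\le c_2,\ \ \|x\|_{A_p}\ge\rho/c_2\text{ for all }p\}.
$$

We have shown that the event $\{x\in\mathcal F,\ W\le c_1K\}$ has probability at least $3/4$. Its conditional probability is therefore at least $1/2$ on a set of pairs $(\theta,\xi)$ of probability at least $1/2$. For each such pair, Lemma 2(d) gives

$$
\operatorname{Prob}_{\lambda,\gamma}\{\xi+\lambda H^{-1/2}\gamma\in\mathcal F\}\ge e^{-O(K)}.
$$

Since $H\succeq I$, the density of $\lambda\gamma$ is everywhere at least $(\det H)^{-\beta/2}$ times that of $\lambda H^{-1/2}\gamma$. By (9), there is a node at which each sample of the algorithm lies in $\mathcal F$ with probability at least $e^{-O(K\ln K)}$. Repetition finds such a sample with probability at least $3/4$. After scaling, its cost is $O(\rho^{-2})=O((M/K)^{2/\beta})$. □

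*Proof of Theorem 1* The form $f$ is nonnegative everywhere. Otherwise it would be negative at a pair with all constraint values positive, and scaling that pair would make (1) unbounded. By spectral decomposition, $g(X,Y)\ge0$ for all $X,Y\succeq0$.

Let $(\bar X,\bar Y)$ be the given solution. Apply Proposition 1 to $\bar X$ and the positive semidefinite form $x\mapsto g(xx^*,\bar Y)$, obtaining $\bar x$. Then apply it to $\bar Y$ and the form $y\mapsto f(\bar x,y)$, obtaining $\bar y$. With probability at least $9/16$,

$$
f(\bar x,\bar y)\lesssim\Big(\frac{m_1n_1}{K_1K_2}\Big)^{2/\beta}g(\bar X,\bar Y).
$$

Since (8) is a relaxation of (1), $g(\bar X,\bar Y)\le f_{\min}/r$. The time bounds follow from (7). □

## 3 Limits on approximation of the bi-quadratic problem

### 3.1 Rounding the standard relaxation

The next result explains why Theorem 1 changes the relaxation.

**Theorem 2** *Let $\mathbb F=\mathbb R$, fix an integer $k\ge2$, and let $m_1=n_1=4k+2$. Given an instance of (1) together with an optimal solution of (2), it is NP-hard to distinguish $f_{\min}=1$ from $f_{\min}\ge k^4$. Here $k^4\ge m_1^2n_1^2/625$.*

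*Proof* We reduce from Partition: given a nonzero $a\in\mathbb Z^N$, decide whether $a^\top s=0$ for some $s\in\{\pm1\}^N$. Consider the nonnegative bi-quadratic form

$$
b(u,v)=\|u\|^2\|v\|^2-(u^\top v)^2+\sum_{i<j}(u_iv_i-u_jv_j)^2+(a^\top u)^2\|v\|^2.
$$

On a yes-instance it vanishes at $u=v=s/\sqrt N$.

Suppose that $b(u,v)=\delta^2$ for unit vectors $u,v$. After changing the sign of $v$ if necessary, $\|u-v\|\le\sqrt2\delta$. Hence $|u_i^2-u_j^2|\le4\delta$, and so $\big||u_i|-N^{-1/2}\big|\le4\delta\sqrt N$. A sign vector $s$ of $u$ then satisfies $|a^\top s|\le5N\|a\|_1\delta$. With $L=(5N\|a\|_1)^2$, every no-instance therefore has $Lb(u,v)\ge\|u\|^2\|v\|^2$.

Write $x=(x',u)$ and $y=(y',v)$ with $x',y'\in\mathbb R^2$. Let $h$ range over $(1,j/k)$ and $(j/k,1)$ for the integers $|j|\le k$. Impose

$$
(h^\top x')^2+\|u\|^2\ge1,\qquad(h^\top y')^2+\|v\|^2\ge1,
$$

and take

$$
f=\tfrac14\|x'\|^2\|y'\|^2+k^2\big(\|x'\|^2\|v\|^2+\|u\|^2\|y'\|^2\big)+\|u\|^2\|v\|^2+k^4Lb(u,v).
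$$

For a feasible point of (2), denote the diagonal blocks by $X',X''$ and $Y',Y''$. The constraints with $j=0$ give

$$
g(X,Y)\ge(\tfrac12\operatorname{tr}X'+\operatorname{tr}X'')(\tfrac12\operatorname{tr}Y'+\operatorname{tr}Y'')\ge1.
$$

Thus $X=Y=I_2\oplus0$ is optimal for every $a$.

On a yes-instance $f_{\min}=1$. For every $x'$, some $h$ has $|h^\top x'|\le\|x'\|/(2k)$. On a no-instance, every feasible pair therefore satisfies

$$
f\ge k^4\Big(\frac{\|x'\|^2}{4k^2}+\|u\|^2\Big)\Big(\frac{\|y'\|^2}{4k^2}+\|v\|^2\Big)\ge k^4.\qquad\square
$$

### 3.2 The dependence on size

The randomized exponential time hypothesis (ETH), with the sparsification lemma [12], asserts that for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\delta_0N})$. Here $N$ is the total number of variables and clauses.

**Theorem 3** *Assume randomized ETH. Consider instances of (1) with $m_1=n_1=M$, rank-one constraints, and $f(x,y)=(x^*Cx)(y^*Cy)$ for some $C\succ0$.*

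(a) *Fix $0<\alpha\le1$ and put $K=M^\alpha$. No randomized algorithm achieves ratio $O((M/K)^{4/\beta})$ in time $2^{o(K)}$ times a polynomial in the input length.*

(b) *No randomized polynomial-time algorithm achieves ratio $o((M/\ln M)^{4/\beta})$.*

For these instances, a relaxation of the form (8) splits into two ordinary SDPs. Under the usual convention that SDPs are solved in time polynomial in their size, (a) shows that the exponent of the size in Theorem 1 is optimal up to the factor $\ln^2K$. Likewise, (b) shows that Corollary 1 is optimal up to powers of $\ln\ln M$.

*Proof* Given a formula of size $N$ and an integer $k\ge12$, we construct a quadratic problem with $O(Nk^\beta)$ rank-one constraints. Its value is at most $3$ if the formula is satisfiable, and at least $c_3k^2$ otherwise, where $c_3>0$ is absolute.

*A gadget.* Let $x_0$ be a variable, $u$ a linear form, and $\mathcal T\subset[-3,3]$ a nonempty compact set. With $\zeta$ in $k^{-1}\mathbb Z$ or $k^{-1}\mathbb Z[i]$, according to the field, impose

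$$
\begin{aligned}
|u-\zeta x_0|&\ge1/8&&\text{if }|\zeta|\le7\text{ and }\operatorname{dist}(\zeta,\mathcal T)\ge1/8,\\
|x_0-\zeta u|&\ge1/8&&\text{if }|\zeta|\le1/4.
\end{aligned}
$$

These $O(k^\beta)$ constraints hold when $x_0=1$ and $u\in\mathcal T$. Conversely, they force $x_0\ne0$ and

$$
\max\{|x_0|,|u|\}<k/8\ \Longrightarrow\ \operatorname{dist}(u/x_0,\mathcal T)\le1/4.\tag{15}
$$

Indeed, if $|u/x_0|\ge6$, the grid point nearest to $x_0/u$ violates a constraint of the second kind. If $|u/x_0|<6$ and the conclusion fails, the grid point nearest to $u/x_0$ violates one of the first kind.

*Spreading large values.* To prevent a few large coordinates from escaping (15), we use a cascade modelled on Spielman's codes [18]. For a constant $\Delta$ divisible by $16$, there are explicit $\Delta$-regular bipartite multigraphs $G_j$ with $4^j$ vertices on each side and all nontrivial singular values at most $\Delta/16$. One may take double covers of a fixed power of the Margulis graphs [11, Section 8].

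Fix a rational $(\Delta/8)\times\Delta$ matrix $Q$ whose rows have $\ell_1$-norm at most $1/2$ and any $\Delta/8$ of whose columns are independent. A scaled Vandermonde matrix will do.

Let $J\ge0$ be least with $\Delta4^J\ge N$. The variables are $x_0$ and a vector $z^{(J)}$ indexed by the edges of $G_J$. Its coordinates represent the Boolean variables, padded by dummy ones. Given $z^{(j)}$, apply $Q$ to the $\Delta$ entries at each vertex of $G_j$. The $\Delta4^{j-1}$ outputs form $z^{(j-1)}$, which we index by the edges of $G_{j-1}$. The cost is

$$
|x_0|^2+\sum_{j=0}^J\frac{\|z^{(j)}\|^2}{\Delta4^j}.
$$

Attach gadgets with $\mathcal T=\{\pm1\}$ to the entries of $z^{(J)}$, and with $\mathcal T=[-1,1]$ to the entries of the other layers. For each clause, attach a gadget with $\mathcal T=[-1,3]$ to the sum of its three signed literals. There are $O(N)$ gadgets. A satisfying assignment with $x_0=1$ is feasible and has cost at most $1+4/3$.

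Now take a feasible point of cost less than $c_3k^2$, with $c_3$ small. Then $|x_0|<\sqrt{c_3}k$. By (15), each entry of each layer either has modulus at least $k/8$, in which case we call it large, or has modulus at most $5|x_0|/4$.

Suppose that a large entry exists, and let $j$ be the least layer containing one. If $j\ge1$, a vertex of $G_j$ incident with between $1$ and $\Delta/8$ large edges would have an output of modulus at least $c_Qk-|x_0|$, where $c_Q>0$ depends only on $Q$. For small $c_3$, this output would be large, contrary to the choice of $j$. Thus every vertex meeting a large edge meets more than $\Delta/8$ of them.

Let $S,S'$ be the sets of these vertices on the two sides. By the expander mixing lemma [11], the number $\Lambda$ of large edges satisfies

$$
\frac\Delta8\sqrt{|S||S'|}\le\Lambda\le\frac{\Delta|S||S'|}{4^j}+\frac\Delta{16}\sqrt{|S||S'|}.
$$

Hence a fraction at least $1/128$ of layer $j$ is large. If $j=0$, the fraction is at least $1/\Delta$. Either case contradicts the cost bound when $c_3$ is small.

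So no entry is large, and (15) applies to every gadget. Round the entries of $z^{(J)}/x_0$ to $\pm1$. An unsatisfied clause would have its normalized sum within $3/4$ of $-3$, contrary to (15). The formula is therefore satisfiable.

*Choice of parameters.* Given $M$ with $M/N$ sufficiently large, choose $k\asymp(M/N)^{1/\beta}$ and repeat constraints until there are exactly $M$. Using the same problem for both blocks gives a gap $\gtrsim(M/N)^{4/\beta}$.

For (a), take $M=\lceil(aN)^{1/\alpha}\rceil$ with a sufficiently large constant $a$. The supposed algorithm then decides satisfiability in time $2^{o(N)}$. For (b), take $M=\lceil2^{\delta N}\rceil$. The supposed algorithm decides satisfiability in time $2^{O(\delta N)}$ for every fixed $\delta>0$. Both conclusions contradict randomized ETH. □

## 4 Extensions and discussions

Proposition 1 holds for every $C\succeq0$ with the same set $\mathcal R(A,K)$. Let $\mathcal C$ be the closure of

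$$
\operatorname{conv}\{xx^*:x^*A_px\ge1\text{ for all }p\}+\{Z:Z\succeq0\}.
$$

By separation, a multiple $O((M/K)^{2/\beta})$ of $\mathcal R(A,K)$ lies in $\mathcal C$. This gives a strengthening, with auxiliary variables, of the kind asked about in [13].

For the same reason, Theorem 1 extends to nonnegative forms that are quadratic in each of a fixed number of blocks. One rounds the blocks successively, and a block with $M_i$ constraints and admissible parameter $K_i$ contributes a factor $O((M_i/K_i)^{2/\beta})$.

Two questions remain open. The first is whether the factor $\ln^2K$ in the exponent of the size can be removed. The second is whether all $K\le M$ can be allowed for constraints of arbitrary rank; the restriction $K\le M^{1/6}$ was used only for class II. The maximization model of [20] is not treated here.
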